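# A 1.156 Integrality Gap Bound and Algorithm for the Quasi-Bipartite Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakrabarty, Devanur and Vazirani proved that the bidirected cut relaxation for the Steiner tree problem has integrality gap at most 4/3 on quasi-bipartite graphs. The bound was later lowered to $73/60\approx1.217$, and an example of Skutella shows that it cannot go below $8/7\approx1.143$.

We prove an upper bound of 1.156 for quasi-bipartite graphs with arbitrary nonnegative costs. We also give a deterministic, strongly polynomial algorithm that attains this factor against the value of the relaxation.

The algorithm makes Steiner vertices required, one at a time, as long as the value of an LP with reduced costs does not increase. The analysis uses the fact that a basic solution of the hypergraphic relaxation has fewer components than there are terminals. This count says nothing about costs, and the main new idea is an average over all cost scales that lets us apply it to weighted instances.

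## 1 Introduction

The bidirected cut relaxation [Edm67] is one of the most studied LP relaxations of the Steiner tree problem, and its integrality gap is still unknown. Much of what is understood about it was first discovered on *quasi-bipartite* graphs, in which no two Steiner vertices are adjacent. For this class, Rajagopalan and Vazirani [RV99] bounded the gap by 3/2, and Chakrabarty, Devanur and Vazirani [CDV11] improved the bound to 4/3. The best published bound we know of, for both the integrality gap and the approximation factor, is 73/60, due to Goemans, Olver, Rothvoß and Zenklusen [GORZ12]. The best lower bound on the gap for this class is Skutella's 8/7 (see [KPT11]).

In this paper we show that on every quasi-bipartite graph one can find, in strongly polynomial time, a Steiner tree of cost at most **1.156** times the value of the bidirected cut relaxation (Theorem 5.3). This removes more than four fifths of the interval between 8/7 and 73/60. It also shows that the gap on quasi-bipartite graphs is strictly smaller than the gap on general graphs, which is at least 6/5 [Vic20].

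Our algorithm builds on the idea of *reduced costs* from [CDV11]. There, edges between terminals are discounted, and Steiner vertices are added when they improve the discounted minimum spanning tree. We discount small stars as well, and we replace the spanning tree by the optimum $\Psi$ of the discounted LP. The main step is to prove the following. If making any one Steiner vertex required increases $\Psi$, then $\Psi$ is the cost of a spanning tree on the terminals (Theorem 5.2).

The reason for the improvement is as follows. When we buy a star, the star's own share of the fractional solution disappears entirely. This saves more than the marginal values of its edges, which is all that the analysis giving 73/60 counts. The extra saving is proportional to the LP value of the star. A basic solution has at most $|R|-1$ components in its support, where $R$ is the set of terminals, so these values cannot all be small.

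The difficulty is that the large values might belong only to cheap stars. We therefore prove an exchange inequality that holds separately for each weight threshold $\tau$ (Theorem 4.4), and integrate it against $d\tau/\tau^2$. The resulting contribution of a component does not depend on the scale of its costs, so it can be compared with an unweighted count.

### 1.1 Related Work

For quasi-bipartite graphs, Robins and Zelikovsky [RZ05] gave a 1.28 factor algorithm, and the same number was later shown to bound the integrality gap [BGRS13, CKP10b]. Byrka, Grandoni, Rothvoß and Sanità [BGRS13] obtained approximation factors arbitrarily close to 73/60. Chakrabarty, Könemann and Pritchard [CKP10a] proved that on these graphs the bidirected cut relaxation has the same value as the hypergraphic relaxations of [War98, PV03, KPT11]. They also proved that basic hypergraphic solutions have small support. Algorithmic proofs of the equivalence appear in [FGKS12, GORZ12].

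For general graphs, Byrka, Grandoni and Traub [BGT24] showed that the gap of the bidirected cut relaxation is below 2, and Paschmanns and Traub [PT26] lowered the bound to 1.898. The approximation factor of about $\ln 4$ from [BGRS13] was recently improved to 1.288 by Li, Zeng, Zhang and Zhang [LZZZ26]. Our results concern only quasi-bipartite graphs.

The work closest to ours is [GORZ12]. From it we take the blow-up of a fractional solution, the greedy removal of edges, the slack function used to analyze the removal, and the device of holding on to the cheapest edge of each star. Theorem 4.4 refines their fractional version of the bridge lemma of [BGRS13]. Local search guided by a potential instead of the true cost was applied to Steiner trees by Traub and Zenklusen [TZ22]. Small support has long been used to sharpen integrality gaps for hypergraph matching [FKS93, CL12].

## 2 Preliminaries

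Let $G=(V,E)$ be a connected simple graph with costs $c:E\to\mathbb Q_{\ge0}$. Let $R\subseteq V$ be the set of *required* vertices, or *terminals*. The other vertices are *Steiner* vertices. Throughout, $(G,R)$ is quasi-bipartite, and it remains so when vertices are added to $R$. We write $MST(X)$ for the cost of a minimum spanning tree of the induced subgraph $G[X]$, and $z^+$ for $\max(z,0)$.

### 2.1 The bidirected cut relaxation

Replace each edge by two opposite arcs of the same cost, and fix a terminal $r_0$. The relaxation is

$$
\min\Big\{\sum_a c(a)z_a:\ z(\delta^+(U))\ge1\ \text{ for all } U\subseteq V \text{ with } r_0\in U,\ R\not\subseteq U;\ \ z\ge0\Big\}.
$$

Its value, which does not depend on $r_0$, is denoted by $BCR(G,R)$.

An edge of cost zero can be contracted into a terminal, keeping the cheapest of any parallel edges. This preserves quasi-bipartiteness and does not increase $BCR$. Steiner trees of the contracted graph lift back at no extra cost. We therefore assume that all costs are positive, and that $|R|\ge2$.

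### 2.2 The hypergraphic relaxations

A *link* is an edge between two terminals. A *star* is a set of at least two edges at one Steiner vertex, its *center*. Links and stars are called *components*. A component $C$ has terminal set $R(C)$ and *rank* $k(C)=|R(C)|-1$.

We use two systems of constraints on a vector $x\ge0$ indexed by the components. The *subtour* constraints are

$$
\sum_C x_C\,(|R(C)\cap B|-1)^+\le|B|-1\quad(\emptyset\ne B\subseteq R),\qquad \sum_C x_C\,k(C)=|R|-1. \tag{SUB}
$$

For a partition $\pi$ of $R$ into $|\pi|$ parts, let $\pi(B)$ be the number of parts that meet $B$. The *partition* constraints are

$$
\sum_C x_C\,\big(\pi(R(C))-1\big)\ge|\pi|-1\quad\text{for all partitions }\pi\text{ of }R. \tag{PART}
$$

A Steiner tree without Steiner leaves gives a solution of (SUB). Every solution of (SUB) has $x_C\le1$, as one sees by taking $B=R(C)$. It also satisfies (PART): subtract the inequalities for the parts of $\pi$ from the equation.

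**Theorem 2.1** ([CKP10a]; see also [PV03, FGKS12, GORZ12]). *In a quasi-bipartite graph with nonnegative costs, the minimum of $\sum_C c(C)x_C$ over (SUB) and its minimum over (PART) are both equal to $BCR(G,R)$.*

The next fact is also known [CKP10a, GORZ12]. We recall the standard uncrossing proof.

**Lemma 2.2.** *A vertex $x$ of the polytope (SUB) has at most $|R|-1$ nonzero coordinates.*

**Proof:** Let $a_B$ be the constraint row of $B$, restricted to the support of $x$. Each function $B\mapsto(|R(C)\cap B|-1)^+$ is supermodular. Hence, if $B$ and $B'$ are tight and intersect, their union and intersection are tight, and $a_B+a_{B'}=a_{B\cup B'}+a_{B\cap B'}$.

Take a maximal laminar family $\mathcal L$ of tight sets. Suppose some tight row $a_B$ is outside the span of the rows of $\mathcal L$, and choose such a $B$ crossing the fewest members of $\mathcal L$. It crosses some $B'\in\mathcal L$. Both $B\cup B'$ and $B\cap B'$ cross fewer members, and the row of one of them is outside the span, a contradiction.

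Thus the rows of $\mathcal L$ determine $x$ on its support. Singletons have zero rows, and $\mathcal L$ has at most $|R|-1$ other members. □

**Organization:** Section 3 defines the reduced costs and the potential $\Psi$. Section 4 describes and analyzes a procedure for modifying a fractional solution. Section 5 gives the 1.156 factor algorithm. A few quadratic inequalities are checked in Appendix A.

## 3 Reduced Costs and an LP Potential

The *anchor* of a star $C$ is its cheapest edge, with ties broken by a fixed order on $E$. Let $m(C)$ be the cost of the anchor, and call its terminal end the *root* of $C$. The other $k(C)$ edges are the *legs*, and their terminal ends are the *tips*. For a link, we name one end the root and the other the tip, and the link is its own single leg. The set of legs of $C$ is $L(C)$.

Fix $\alpha=1.156$ and $\varepsilon=\alpha-1=0.156$. Define $\gamma_k$ and $g_k=\gamma_1+\dots+\gamma_k$ by the following table, and put $g_0=0$.

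| $k$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\gamma_k$ | 0.844 | 0.194 | 0.081 | 0.032 | 0.005 | 0 |
| $g_k$ | 0.844 | 1.038 | 1.119 | 1.151 | 1.156 | 1.156 |

**Definition 1.** *The* reduced cost *of a star $C$ of rank $k$, and the* weight *of a leg $e$ of $C$, are*

$$
\Phi(C)=\alpha\,c(L(C))+g_k\,m(C),\qquad w(e)=\alpha\,c(e)+\gamma_k\,m(C).
$$

*The reduced cost and the weight of a link are both equal to its cost.*

So all costs are first multiplied by $\alpha$, and then links and stars of rank at most 4 receive a discount. The weight of a leg depends on its component, which will always be clear from the context.

**Lemma 3.1.** *(a) Every component satisfies $c(C)\le\Phi(C)\le\alpha\,c(C)$.*

*(b) Deleting a set $D$ of legs from a component lowers its reduced cost by at least $w(D)$. Here a component that loses all its legs has reduced cost zero.*

**Proof:** Both claims are clear for links, so let $C$ be a star of rank $k$. The upper bound in (a) holds since $g_k\le\alpha$. For the lower bound,

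$$
\Phi(C)-c(C)\ge(\varepsilon k+g_k-1)\,m(C)\ge(\varepsilon+g_1-1)\,m(C)=0.
$$

In (b), the decrease is $\alpha c(D)+(g_k-g_{k-|D|})m(C)$. This is at least $w(D)$ because the sequence $\gamma_k$ is nonincreasing. □

**Definition 2.** *The* potential *$\Psi(R)$ is the minimum of $\sum_C\Phi(C)x_C$ over (SUB). For $R'\supseteq R$, we define $\Psi(R')$ in the same way for the instance $(G,R')$.*

**Lemma 3.2.** *(a) $\Psi(R)\le\alpha\cdot BCR(G,R)$.*

*(b) $\Psi(R)$ is also the minimum of $\sum_C\Phi(C)x_C$ over (PART).*

*(c) $\Psi(R)$ can be computed in strongly polynomial time.*

**Proof:** Part (a) follows from Lemma 3.1(a) and Theorem 2.1.

For the other parts, build a quasi-bipartite graph $\widehat G$ with terminal set $R$ as follows. Keep the links of $G$ at their costs, and multiply the cost of every other edge by $\alpha$. For each star $C$ of rank $k\le4$, add a copy of $C$ with a new center. In this copy a leg $e$ costs $\alpha c(e)$ and the anchor costs $g_km(C)$.

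Every component $C$ of $G$ has a copy in $\widehat G$ of cost exactly $\Phi(C)$. For rank $k\ge5$ this is because $g_k=\alpha$.

Conversely, every star of $\widehat G$ is a copy of some star $C'$ of $G$, and costs at least $\Phi(C')$. Indeed, if it contains no discounted anchor, it costs $\alpha c(C')$. Otherwise it costs $\alpha c(L(C'))+g_km(C')$ for some $k\ge k(C')$.

Theorem 2.1 applied to $\widehat G$ now gives (b), and also $\Psi(R)=BCR(\widehat G,R)$. The graph $\widehat G$ has $O(|V|^6)$ vertices. The bidirected cut relaxation has a polynomial size formulation with one unit flow from $r_0$ to each other terminal, and its constraint matrix has entries in $\{0,\pm1\}$. Tardos' algorithm [Tar86] solves such an LP in strongly polynomial time. □

## 4 The EXCHANGE Procedure

Fix a vertex $x$ of (SUB) that attains $\Psi(R)$. From now on, sums over components run over the support of $x$. For $t\ge0$ we use the following notation.

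- $L_t(C)$ is the set of legs of $C$ of weight at most $t$.
- $n_t(C)=k(C)-|L_t(C)|$ is the number of the other legs.
- $R_t(C)$ consists of the root of $C$ and the tips of $L_t(C)$.

The procedure EXCHANGE takes a component $C$ in the support and a threshold $\tau>0$. It raises the legs in $L_\tau(C)$ from value $x_C$ to value 1, and makes room for them by discarding legs of other components. We show that, on average over $C$, the weight discarded is at least the weight added. The procedure is used only in the analysis.

Let $N$ be a positive integer such that $Nx$ is integral. Let $r$ be the root of $C$. Define a multigraph $H_C$ on $R$ and some additional centers as follows.

- For each component $C'\ne C$, take $Nx_{C'}$ copies of $C'$. Each copy of a star gets its own center. The legs of all these copies, including the links, are the *free* edges. They keep their weights.
- For each tip $i$ of $C$, take $Nx_C$ parallel edges $ri$. These are the *fixed* edges. They need not be edges of $G$.

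For a vertex set $U$ that contains a terminal, let

$$
\mu(U)=N(|U\cap R|-1)+|U\setminus R|.
$$

For an edge set $F$, let $F[U]$ be the set of its edges with both ends in $U$.

**Definition 3.** *An edge set $F$ on $V(H_C)$ is* sparse *if $|F[U]|\le\mu(U)$ for every $U$ containing a terminal. Such a set $U$ is* tight *if equality holds. A sparse set $F$ is* full *if $V(H_C)$ is tight.*

Suppose $F$ consists of all the anchors of $H_C$, some free edges, and some further edges between terminals. We read $F$ as a fractional solution. Each edge between terminals gets value $1/N$, and so does the star at each center of degree at least two.

If a center has $d$ edges to $U\cap R$, then adding it to $U$ changes $|F[U]|-\mu(U)$ by $d-1$. Hence $F$ is sparse exactly when the fractional solution satisfies the inequalities of (SUB), and full exactly when it also satisfies the equation.

In particular, $E(H_C)$ is full. To see this, note that the fixed edges contribute to the constraint of a set $B$ the same amount as $C$ does if $r\in B$, and nothing otherwise.

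---

**Algorithm 1** EXCHANGE$(C,\tau)$

1. Let $J$ consist of $N(1-x_C)$ new edges $ri$ for each tip $i$ of $L_\tau(C)$.
2. Let $F$ consist of the anchors, the fixed edges and $J$. Let $D=\emptyset$.
3. Scan the free edges in nondecreasing order of weight. Add an edge to $F$ if $F$ stays sparse. Otherwise add it to $D$.
4. Return $F$ and $\mathrm{drop}(C,\tau):=w(D)/N$.

---

The initial set $F$ is sparse, since it has one edge at each center, and its other edges form a tree with each edge repeated at most $N$ times. If $L_\tau(C)$ is empty, then $J$ and $D$ are empty.

To bound the drop from below, we use the slack function

$$
h_t(B)=|B|-1-\sum_{C'}x_{C'}\,(|R_t(C')\cap B|-1)^+\qquad(\emptyset\ne B\subseteq R).
$$

It is nonnegative, vanishes on singletons, and is submodular on pairs of intersecting sets. The equation in (SUB) gives

$$
h_t(R)=\sum_{C'}x_{C'}\,n_t(C'). \tag{1}
$$

**Lemma 4.1.** *The set $F$ returned by EXCHANGE$(C,\tau)$ is full. Moreover, for every $t\ge0$ there is a set $B$ with $R(C)\subseteq B\subseteq R$ such that*

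$$
\frac1N\,\big|\{e\in D:w(e)>t\}\big|\ \ge\ h_t(B)-x_C\,n_t(C)-(1-x_C)\,n_\tau(C).
$$

**Proof:** A tight set stays tight as $F$ grows. The union of two tight sets that contain $r$ is tight, because $\mu$ is modular and $U\mapsto|F[U]|$ is supermodular. The set $R_\tau(C)$ is tight from the start, and it contains both ends of every edge of $J$.

When an edge is rejected, both its ends lie in a tight set. Since $E(H_C)$ is sparse, this set must contain an edge of $J$, and so it contains $r$.

Let $E_t$ consist of the anchors, the fixed edges and the free edges of weight at most $t$. Consider the moment at which exactly the free edges of $E_t$ have been scanned. Then $F=(E_t\setminus D)\cup J$. By taking a union, we obtain one tight set $U\supseteq R_\tau(C)$ that contains all edges of $D\cap E_t$. Its tightness says that

$$
|J|-|D\cap E_t|=\mu(U)-|E_t[U]|. \tag{2}
$$

The right side is nonnegative, so taking $t$ large gives $|D|\le|J|$. On the other hand, $E(H_C)$ is full and the final $F$ is sparse, so $|D|\ge|J|$. Therefore $|D|=|J|$ and the final $F$ is full. It also follows that the left side of (2) is the number of edges of $D$ of weight greater than $t$.

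Now let $U'=U\cup R(C)$ and $B=U'\cap R$. Passing from $U$ to $U'$ adds at most $n_\tau(C)$ tips. Each of them raises $\mu$ by $N$ and brings in $Nx_C$ fixed edges. Thus

$$
\mu(U')-|E_t[U']|\le\mu(U)-|E_t[U]|+N(1-x_C)\,n_\tau(C).
$$

All $Nx_Ck(C)$ fixed edges lie in $U'$. For a copy of $C'\ne C$, the number of its edges in $E_t[U']$, minus one if it has a center in $U'$, is at most $(|R_t(C')\cap B|-1)^+$. Hence

$$
\frac{\mu(U')-|E_t[U']|}{N}\ \ge\ |B|-1-x_Ck(C)-\sum_{C'\ne C}x_{C'}(|R_t(C')\cap B|-1)^+\ =\ h_t(B)-x_Cn_t(C).
$$

The last two displays and (2) prove the lemma. □

Next we turn the output of the procedure into a new LP solution. For a star $C$, write

$$
P(C)=\Phi(C)-c(L(C)).
$$

**Lemma 4.2.** *Let $T=L_\tau(C)$.*

*(a) If $C$ is a link, then $\mathrm{drop}(C,\tau)\le(1-x_C)\,w(T)$.*

*(b) If $C$ is a star with center $v$, then*

$$
\Psi(R\cup\{v\})\le\Psi(R)+m(C)-x_CP(C)+(1-x_C)\,c(T)-\mathrm{drop}(C,\tau).
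$$

**Proof:** Let $y$ be the fractional solution read from the final set $F$. By Lemma 4.1 it satisfies (SUB), and hence (PART), on $R$. By Lemma 3.1(b), what remains of the components other than $C$ has total reduced cost at most

$$
\Psi(R)-x_C\Phi(C)-\mathrm{drop}(C,\tau). \tag{3}
$$

If $C$ is a link, the fixed edges and the edges of $J$ are copies of $C$. So $y$ uses only components of $G$, and its reduced cost is at most $\Psi(R)+(1-x_C)w(T)-\mathrm{drop}(C,\tau)$. The optimality of $x$ gives (a).

If $C$ is a star, we make three changes to $y$ to obtain a vector on the components of $(G,R\cup\{v\})$.

1. Replace each fixed edge $ri$, and each edge $ri$ of $J$, by the link $vi$. These links cost $x_Cc(L(C))+(1-x_C)c(T)$ in total.
2. Replace each remaining star whose center in $G$ is $v$ by all its edges, taken as links with the same value. By Lemma 3.1(a), this does not increase the reduced cost.
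3. Add 1 to the value of the link $vr$. This costs $m(C)$.

Together with (3), this shows that the new vector has reduced cost at most the right side of (b). By Lemma 3.2(b), it remains to check (PART) for every partition $\pi$ of $R\cup\{v\}$.

Suppose first that $v$ and $r$ lie in the same part. Then the restriction of $\pi$ to $R$ has $|\pi|$ parts, and $vi$ joins different parts exactly when $ri$ does. If a star with terminal set $K$ was replaced in Step 2, at least $\pi(K)-1$ of its links join different parts. So the constraint follows from the corresponding constraint for $y$.

Otherwise, merge the parts of $v$ and $r$. The right side of the constraint falls by 1. The left side falls by at least 1, because no term increases and the link $vr$ stops contributing. The constraint for the merged partition holds by the first case, so the constraint for $\pi$ holds too. □

The following lemma is in essence Claim 3.5 of [GORZ12]. We include a proof.

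**Lemma 4.3.** *Let $h\ge0$ be a function on the nonempty subsets of a finite set $R$ that vanishes on singletons and is submodular on intersecting pairs. Suppose that numbers $y_i\ge0$ and nonempty sets $B_i\subseteq R$ satisfy $\sum_iy_i(\pi(B_i)-1)\ge|\pi|-1$ for every partition $\pi$ of $R$. Then $\sum_iy_ih(B_i)\ge h(R)$.*

**Proof:** We use induction on $|R|$. The case $|R|=1$ is trivial. Let $\eta$ be the minimum of $h(A)/(|A|-1)$ over sets with $|A|\ge2$, and let $A$ attain it. The function $h'(B)=h(B)-\eta(|B|-1)$ satisfies the same hypotheses as $h$, and $h'(A)=0$. If $B$ meets $A$, then

$$
h'(B\cup A)\le h'(B)+h'(A)-h'(B\cap A)\le h'(B).
$$

Replace each $B_i$ that meets $A$ by $B_i\cup A$, and shrink $A$ to one element. The new sets satisfy the partition inequalities on the smaller ground set. The function $h'$, restricted to sets that contain or avoid $A$, satisfies the hypotheses there. By induction, $\sum_iy_ih'(B_i)\ge h'(R)$.

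The partition into singletons gives $\sum_iy_i(|B_i|-1)\ge|R|-1$. Adding $\eta$ times this inequality completes the proof. □

**Theorem 4.4.** *For every $\tau>0$,*

$$
\sum_Cx_C\,\mathrm{drop}(C,\tau)\ \ge\ \sum_Cx_C(1-x_C)\,w(L_\tau(C)).
$$

**Proof:** Let $D_C$ be the set $D$ produced by EXCHANGE$(C,\tau)$. Fix $t\in[0,\tau]$, and let $B_C\supseteq R(C)$ be the set given by Lemma 4.1. Since $x$ satisfies (PART), Lemma 4.3 applies and gives $\sum_Cx_Ch_t(B_C)\ge h_t(R)$. With Lemma 4.1 and (1), we get

$$
\sum_C\frac{x_C}{N}\,\big|\{e\in D_C:w(e)>t\}\big|\ \ge\ \sum_Cx_C(1-x_C)\big(n_t(C)-n_\tau(C)\big).
$$

Integrate over $t$ from $0$ to $\tau$. The integral of the left side is at most $\sum_Cx_C\,\mathrm{drop}(C,\tau)$. On the right, $\int_0^\tau(n_t(C)-n_\tau(C))\,dt=w(L_\tau(C))$. □

## 5 A 1.156 Factor Approximation Algorithm

The algorithm needs only the values of $\Psi$. It never computes a hypergraphic solution or the graphs $H_C$.

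---

**Algorithm 2** REDUCED-LP-SEARCH

1. Set $X=\emptyset$.
2. While some vertex $v\notin R\cup X$ satisfies $\Psi(R\cup X\cup\{v\})\le\Psi(R\cup X)$, add $v$ to $X$.
3. Return a minimum spanning tree of $G[R\cup X]$.

---

The analysis rests on an inequality about a single star. The constants of Section 3 were chosen to make it hold. Let $\lambda=0.07$.

**Lemma 5.1.** *Let $C$ be a star whose legs have costs $c_1\le\dots\le c_k$ and weights $w_1\le\dots\le w_k$. For every $z\in(0,1]$,*

$$
\Gamma(C,z):=(1-z)\sum_{j=1}^k\frac{w_j-c_j}{w_j}-\frac{m(C)-zP(C)}{w_1}\ \ge\ \lambda\Big(k-\frac1z\Big).
$$

**Proof:** Write $m=m(C)$ and

$$
\gamma=\gamma_k,\qquad\delta=\varepsilon+\gamma,\qquad p=\alpha+\gamma,\qquad b=g_k-k\gamma.
$$

Note that $\varepsilon p+\gamma=\alpha\delta$. Scaling the costs does not change $\Gamma$, so assume $w_1=1$. Since $c_1\ge m$, we have $1=\alpha c_1+\gamma m\ge pm$, that is, $m\le1/p$.

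By Definition 1, $w_j-c_j=(\varepsilon w_j+\gamma m)/\alpha$ and $P(C)=\sum_j(w_j-c_j)+bm$. Therefore

$$
\Gamma(C,z)=\sum_{j=1}^k\frac{(1-z+zw_j)(\varepsilon+\gamma m/w_j)}{\alpha}-m(1-zb). \tag{4}
$$

For fixed $z$ and $w_1,\dots,w_k$, the right side is affine in $m$. It suffices to bound it at $m=0$ and at $m=1/p$. At $m=0$ it is at least $k\varepsilon/\alpha\ge\lambda k$, since every $w_j\ge1$.

Let $m=1/p$. The first summand of (4) equals $\delta/p$. For $j\ge2$, put $u=1-1/w_j\in[0,1)$, so that $w_j-1=u/(1-u)\ge u+u^2$. The $j$th summand minus $\delta/p$ equals

$$
\frac{z\varepsilon p\,(w_j-1)-(1-z)\gamma u}{\alpha p}\ \ge\ \frac{z\varepsilon p\,u^2-(\gamma-\alpha\delta z)\,u}{\alpha p}\ \ge\ -\frac{\big((\gamma-\alpha\delta z)^+\big)^2}{4\alpha\varepsilon p^2z},
$$

where the last step minimizes over $u\ge0$. Substitute these bounds into (4), and multiply the desired inequality by $pz$. With $\ell=1-k\delta+\lambda kp$, it remains to show that

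$$
bz^2-\ell z+\lambda p\ \ge\ \frac{k-1}{4\alpha\varepsilon p}\,\big((\gamma-\alpha\delta z)^+\big)^2\qquad(0<z\le1). \tag{5}
$$

This inequality in one variable is verified for every $k$ in Appendix A. □

We can now combine the exchange inequality with the bound on the support.

**Theorem 5.2.** *Let $(G,R)$ be quasi-bipartite. If $\Psi(R\cup\{v\})>\Psi(R)$ for every Steiner vertex $v$, then $G[R]$ is connected and $MST(R)=\Psi(R)$.*

**Proof:** Let $x$ be the optimal vertex fixed in Section 4. For each $C$ in its support, define

$$
I(C)=\int_0^\infty\Big[(1-x_C)\,w(L_\tau(C))-\mathrm{drop}(C,\tau)\Big]\,\frac{d\tau}{\tau^2}.
$$

The bracket is a step function of $\tau$ with finitely many steps. It vanishes below the smallest leg weight of $C$, which is positive. So the integral is finite, and Theorem 4.4 gives

$$
\sum_Cx_C\,I(C)\le0. \tag{6}
$$

If $C$ is a link, Lemma 4.2(a) and $x_C\le1$ give

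$$
I(C)\ge0\ge\lambda\big(k(C)-1/x_C\big).
$$

If $C$ is a star, Lemma 4.2(b) and the hypothesis show that the bracket is strictly greater than

$$
(1-x_C)\sum_{e\in L_\tau(C)}\big(w(e)-c(e)\big)-\big(m(C)-x_CP(C)\big).
$$

Integrate this from the smallest leg weight of $C$ to infinity, using $\int_w^\infty d\tau/\tau^2=1/w$. With Lemma 5.1 we obtain

$$
I(C)>\Gamma(C,x_C)\ge\lambda\big(k(C)-1/x_C\big).
$$

Suppose the support of $x$ contains a star. Then

$$
\sum_Cx_C\,I(C)\ >\ \lambda\sum_C\big(x_Ck(C)-1\big)\ =\ \lambda\big(|R|-1-|\mathrm{supp}(x)|\big)\ \ge\ 0
$$

by the equation in (SUB) and Lemma 2.2. This contradicts (6).

Hence $x$ is supported on links. On links, (SUB) describes the convex hull of the spanning trees of $G[R]$ [Edm71], and $\Phi$ agrees with $c$. So $G[R]$ is connected and $MST(R)=\Psi(R)$. □

**Theorem 5.3.** *For every quasi-bipartite instance $(G,R)$ with nonnegative rational costs, a Steiner tree of cost at most $1.156\cdot BCR(G,R)$ can be found deterministically in strongly polynomial time.*

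**Proof:** Contract the edges of cost zero as in Section 2.1, and run REDUCED-LP-SEARCH. Each iteration enlarges $X$, so the algorithm evaluates $\Psi$ at most $O(|V|^2)$ times. By Lemma 3.2(c), it runs in strongly polynomial time.

When the loop ends, the instance $(G,R\cup X)$ satisfies the hypothesis of Theorem 5.2. Thus the tree in Step 3 exists, and it spans $R$. The potential never increased, so Lemma 3.2(a) gives

$$
MST(R\cup X)=\Psi(R\cup X)\le\Psi(R)\le1.156\cdot BCR(G,R).\qquad\square
$$

Combining this with Theorem 2.1 and Skutella's example gives the following.

**Corollary 5.4.** *On quasi-bipartite graphs, the integrality gap of the bidirected cut relaxation, and of the relaxations (SUB) and (PART), lies between $8/7$ and $1.156$.*

**Remark:** As noted in [CDV11], by the theorem of Agarwal and Charikar [AC04] this gap is also the largest network coding gain for multicast in undirected quasi-bipartite networks. That gain is therefore at most 1.156. We do not determine the gap exactly, and it remains open whether it equals 8/7.

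## A Proof of Inequality (5)

The entries of the following table are exact.

| $k$ | $\gamma$ | $\delta$ | $p$ | $b$ | $\ell$ | $\lambda p$ |
|---|---|---|---|---|---|---|
| 1 | 0.844 | 1 | 2 | 0 | 0.14 | 0.14 |
| 2 | 0.194 | 0.350 | 1.350 | 0.650 | 0.489 | 0.0945 |
| 3 | 0.081 | 0.237 | 1.237 | 0.876 | 0.54877 | 0.08659 |
| 4 | 0.032 | 0.188 | 1.188 | 1.023 | 0.58064 | 0.08316 |
| 5 | 0.005 | 0.161 | 1.161 | 1.131 | 0.60135 | 0.08127 |
| $\ge6$ | 0 | 0.156 | 1.156 | 1.156 | $1-0.07508k$ | 0.08092 |

**Case $k=1$.** The left side of (5) is $0.14(1-z)\ge0$, and the right side is zero.

**Case $k=2$.** Here $4\alpha\varepsilon p=0.9738144$ and $\alpha\delta=0.4046$. So the right side of (5) is at most $1.027\,(0.194-0.4046z)^2$. For $z\ge0$, the left side minus this quantity is at least

$$
0.4818z^2-0.3278z+0.0558.
$$

This quadratic is positive, since $0.3278^2<0.1075<4\cdot0.4818\cdot0.0558$.

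**Cases $k=3,4,5$.** Put

$$
z_0=\frac{\ell}{2b},\qquad z_1=\frac{\gamma}{\alpha\delta},\qquad\kappa=\frac{(k-1)\alpha\delta^2}{4\varepsilon p}.
$$

Direct calculation gives the following bounds.

| $k$ | $\ell^2$ | $4b\lambda p$ | $z_0$ | $z_1$ | $\kappa$ |
|---|---|---|---|---|---|
| 3 | $<0.302$ | $>0.303$ | $>0.31$ | $<0.30$ | $<0.17$ |
| 4 | $<0.338$ | $>0.340$ | $>0.28$ | $<0.15$ | $<0.17$ |
| 5 | $<0.362$ | $>0.367$ | $>0.26$ | $<0.03$ | $<0.17$ |

Since $\ell^2<4b\lambda p$, the left side of (5) is at least $b(z_0-z)^2$. The right side equals $\kappa\,((z_1-z)^+)^2$. Inequality (5) follows from $z_1<z_0$ and $\kappa<b$.

**Case $k\ge6$.** The right side of (5) is zero, and $\ell\le0.55$. The left side is therefore at least $1.156z^2-0.55z+0.08$. This is positive, since $0.55^2<4\cdot1.156\cdot0.08$. □
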